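# The Price of Adversarial Attacks in Arbitrary Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker sees the learner's action and then alters the resulting observation, subject to a total budget $C$. The optimal regret under such attacks is known only for particular reward structures. We characterize it for every class of stochastic bandits, including classes with side observations and episodic reinforcement learning.

The answer is a non-interactive quantity $\Psi(T,C)$, in which the adversary may only imitate one fixed environment, announced in advance. The minimax regret is $\Omega(\Psi(T,C))$ up to an additive $\sqrt T+C$. It is also $\tilde O(L\,\Psi(T/L,C/L)+\sqrt{LT}+C)$, where $L$ is a logarithmic size of the class. For every closed convex class on $K$ arms, $L=O(\log KT)$.

For an unknown budget, we characterize with the same accuracy every regret-versus-budget curve that a single algorithm can attain. Both results also hold in the weaker corruption model. They imply a general separation. In every Bernoulli class with means bounded away from 0 and 1 and $\sqrt T$ unattacked regret, corruption costs only a term additive in $C$. Attacks can force $\sqrt{TC}$ regret in such classes, and with a known budget they can force no worse rate.

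## 1 Introduction

Robust bandit learning distinguishes two adversaries. A *corrupting* adversary changes the rewards before the learner acts (Lykouris et al., 2018). An *attacking* adversary waits for the action and pays only for the observation it changes (Jun et al., 2018).

Wang et al. (2024) studied attacks on $K$ unstructured arms. They proved that the regret is $\tilde\Theta(\sqrt{KT}+KC)$ when the budget $C$ is known. For an unknown budget, they gave several additive and multiplicative bounds, with lower bounds for guarantees of those two forms. Their work raises three questions.

1. What determines the cost of an attack in a general problem?
2. Which guarantees, of any form, are possible without knowing $C$?
3. How far apart are attacks and corruptions in general?

**Contributions.** We answer these questions through one principle: up to the factors in Table 1, the adversary loses nothing by imitating a single stationary environment and telling the learner which one. A learner who knows this environment only has to choose a distribution over arms. We call a successful choice a *certificate* (§2).

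*Known attack budget case.* The certificate value $\Psi$ bounds the minimax regret from both sides (Theorem 5). No assumption on the class or on the growth of $\Psi$ is needed. The size parameter $L$ only rescales time and budget, so terms such as $KC$ or $\sqrt{TC}$ pass to the upper bound with no factor of $L$.

*Unknown attack budget case.* Up to the same factors, a regret curve $C\mapsto\phi(C)$ is achievable if and only if it has certificates (Theorems 2 and 6). As an example, we find the whole trade-off for Lipschitz bandits (Corollary 8).

*Lower bounds.* Our general lower bound applies to every algorithm and every form of guarantee.

*Separation between corruption and attack.* Theorem 7 turns any unattacked bound $B\sqrt T$ into a multiplicative bound under attacks. For Bernoulli means in $[1/4,3/4]$, it also gives an additive bound under unknown corruption. The multiplicative bound cannot be improved in general (Proposition 3).

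**Table 1.** Results overview. Constants, powers of $\log T$ and rounding are omitted. The first two rows also omit additive terms of order at most $\sqrt{LT}+C$. The last two rows assume the hypotheses of Theorem 7.

| | Known budget | Unknown budget |
|---|---|---|
| Lower bound | $\Psi(T,C)$ | Achievable curves are certifiable |
| Upper bound | $L\,\Psi(T/L,C/L)$ | $L\,\phi(C/L)$, for any $\phi$ certifiable at horizon $T/L$ |
| Attacks | $B\sqrt{T(L+C)}$ | $B\sqrt{T/\gamma}\,(\gamma+C)$, for any $\gamma\ge L$ |
| Corruption | $B(\sqrt{LT}+C)$ | $B(\sqrt{LT}+C)$ |

**Extended literature review.**

*Robustness against corruption.* Gupta et al. (2019) obtained additive bounds for unstructured arms. Liu et al. (2024) found the minimax rates of stochastic linear bandits under both adversaries. We use their view of an attack as an environment planned before the action. Wei et al. (2022) remove the knowledge of $C$ from algorithms that are already robust to corruption. Theorem 7 needs no robust base algorithm.

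*Robustness against attacks.* Guarantees are known for the following classes:

- linear rewards (Bogunovic et al., 2021; He et al., 2022; Di and Gu, 2026);
- generalized linear rewards (Kim et al., 2026);
- Lipschitz rewards (Kang et al., 2023);
- classes of bounded eluder dimension (Ye et al., 2023).

To our knowledge, there was no characterization for arbitrary classes.

*General decision making.* The closest work concerns the decision-estimation coefficient (Foster et al., 2021). At $C=0$, our $\Psi$ is a variant of the constrained coefficient of Foster et al. (2023), and a relative of the program of Graves and Lai (1997). Our reference environments, truncated runs and epochs follow the former paper. A $\log K$ dependence for convex classes appears in Foster et al. (2022) and Chen et al. (2024). Chen and Rakhlin (2025) treat adversaries that are constrained in every round, as in Huber contamination at a given rate. Here the budget is cumulative, may be spent in bursts, and may be unknown.

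Our algorithm uses two classical tools: Hellinger tests for convex sets (Birgé, 1983; Le Cam, 1986) and randomized defensive forecasting (Vovk and Shafer, 2005).

## 2 Model: Structured Bandits with Adversarial Attacks

There are $K$ arms and a finite observation set $\mathcal O$ with a metric $\rho\le1$. An observation $o$ carries a reward $r(o)\in[0,1]$, where $|r(o)-r(o')|\le\rho(o,o')$.

An *environment* $P$ assigns a law $P_a$ on $\mathcal O$ to each arm $a$. We write $\mu_P(a)$ for the mean reward, $b_P$ for an optimal arm, $v_P=\mu_P(b_P)$ for its value, and $\Delta_P(a)=v_P-\mu_P(a)$. Both $\mu_P$ and $\Delta_P$ extend linearly to measures on arms. The learner knows a class $\mathcal M$ that contains the true environment $M$.

**Procedure 1: Decision under attacks.** In each round $j=1,\dots,T$:

1. The learner pulls an arm $I_j$, and $O_j\sim M_{I_j}$ is drawn.
2. The adversary sees $I_j$ and $O_j$, picks $\tilde O_j$, and pays $\rho(O_j,\tilde O_j)$.
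3. The learner receives $\tilde O_j$.

The adversary knows $M$, the algorithm and the whole past, but not the learner's private draws in the current round. It has *budget* $C$ if its total payment is at most $C$ almost surely. In episodic reinforcement learning, arms are policies and observations are trajectories.

**Regret objective.** We study the pseudo-regret $\bar R_T=\mathbb E\sum_j\Delta_M(I_j)$. Let $R^*(T,C)$ be its minimax value when $C$ is known. A *profile* is a nondecreasing function $\phi:[0,\infty)\to[0,\infty)$. It is *achievable at horizon $T$* if one algorithm has $\bar R_T\le\phi(C)$ for all $M\in\mathcal M$, all $C$, and all adversaries with budget $C$.

**Comparison between corruption and attack models.** Let $W$ be the Wasserstein-1 distance for $\rho$. A corrupting adversary picks an environment $P_j$ before $I_j$ is drawn and pays $\max_aW(M_a,P_{j,a})$. The learner then observes a draw from $P_{j,I_j}$.

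For an attacker, let $P_{j,a}$ be the law of $\tilde O_j$ given the past and $I_j=a$. For a distribution $p$ on arms, put
$$
d_p(M,P)=\begin{cases}\sum_ap(a)\,W(M_a,P_a)&\text{for attacks,}\\ \max_aW(M_a,P_a)&\text{for corruption.}\end{cases}
$$
In both models, if the learner draws $I_j$ from $\pi$, then
$$
\text{the payment lies in }[0,1]\text{ and has conditional mean at least }d_\pi(M,P_j).\tag{1}
$$
Unless a model is named, every statement below holds for both.

The setting of Wang et al. has arbitrary reward laws on $[0,1]$. If the means are restricted to any given set, our results apply to it through the Bernoulli class with those means. Lower bounds transfer directly. For upper bounds, clip each observed reward to $[0,1]$ and replace it by a Bernoulli draw with that mean. This preserves (1), the only property of the payments that we use.

**Certificates.** Let $h(P_a,Q_a)=1-\sum_o\sqrt{P_a(o)Q_a(o)}$ and $h_p(P,Q)=\sum_ap(a)h(P_a,Q_a)$. Recall that $\sqrt h$ is a metric and that $h\le \mathrm{TV}\le\sqrt{2h}$. Hence
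$$
|\mu_M(a)-\mu_Q(a)|\le W(M_a,P_a)+\sqrt{2h(P_a,Q_a)}.\tag{2}
$$
The *disguise cost* is the budget needed to make $M$ look like $Q$, within sampling error, over $t$ pulls from $p$:
$$
c_{t,p}(M,Q)=\min_P\{\,t\,d_p(M,P)\;:\;t\,h_p(P,Q)\le1\,\}.
$$
Here $P$ and $Q$ are arbitrary environments. The *certificate value* is
$$
\Psi(T,C)=\max_{1\le t\le T}\ \sup_Q\ \inf_p\ \ t\cdot\max\Big\{\Delta_Q(p),\ \sup_{M\in\mathcal M:\;c_{t,p}(M,Q)\le C}(v_M-v_Q)\Big\},
$$
with $\sup\emptyset=-\infty$. Thus $p$ must have little regret in $Q$, and it must make every much better model expensive to disguise. The function $\Psi$ is nondecreasing in both arguments.

**Definition.** A profile $\phi$ is *certifiable at horizon $T$* if the following holds. For every environment $Q$, integer $1\le t\le T$ and spending cap $s\ge0$, some $p$ with $t\Delta_Q(p)\le s$ satisfies at least one of:

- **(V)** $t(v_M-v_Q)\le\phi(c_{t,p}(M,Q))$ for all $M\in\mathcal M$;
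- **(A)** $s\le\phi(c_{t,p}(M,Q))$ for all $M\in\mathcal M$.

Condition (V) certifies the optimal value. Condition (A) is an alarm: every explanation of $Q$ involves a budget large enough to justify spending $s$.

**Lemma 1.** (i) If $\phi$ is certifiable at horizon $T$, then $\Psi(T,C)\le\phi(C)$ for all $C$.

(ii) Suppose that for all $Q$ and $t\le T$, some $p$ with $t\Delta_Q(p)\le\phi(0)$ satisfies (V). Then $\phi$ is certifiable at horizon $T$.

*Proof.* For (i), take $s>\phi(C)$. Under (A), no model has disguise cost at most $C$. Under (V), every such model has $t(v_M-v_Q)\le\phi(C)$. Now let $s\downarrow\phi(C)$. For (ii), if $s<\phi(0)$, the point mass at $b_Q$ satisfies (A). Otherwise use the given $p$. ∎

**Size of a class.** A *piece* is a nonempty compact convex subset of $\mathcal M$ whose members share an optimal arm. Let $N$ be the least number of pieces whose union is within $1/T$ of every $M\in\mathcal M$, in the distance $\max_aW$. Set
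$$L=\lceil\log(NT)\rceil .$$
Singletons are pieces, so $N$ is at most the covering number of $\mathcal M$. If $\mathcal M$ is a union of $J$ compact convex sets, then $N\le JK$. In particular, $L=O(\log KT)$ for linear, Lipschitz, concave, kernelized and unimodal rewards. In upper bounds we assume $T\ge2$ and $L,C\le T$, since they are trivial otherwise.

## 3 Lower Bounds

The proofs for this section are in Appendix A.

### 3.1 A General Lower Bound

**Theorem 2.** If $\phi$ is achievable at horizon $T$, then $C\mapsto10^5(\phi(C)+C+\sqrt T)$ is certifiable at horizon $T$. In particular, for all $C\ge0$,
$$\Psi(T,C)\le10^5\big(R^*(T,C)+C+\sqrt T\big).$$

### 3.2 Lower Bounds for Two Special Classes

The first example places the $\Omega(KC)$ mechanism of Wang et al. inside a class whose unattacked regret does not grow with $K$.

**Proposition 3.** Let $1\le C\le R\le T/2$, with $C$ an integer. There is a class of $O(T)$ Bernoulli environments with means in $[1/4,3/4]$ such that:

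- $R^*(t,0)=O(\sqrt{t\log 2t})$ for all $t$;
- every algorithm with unattacked regret at most $R$ has regret at least $TC/(144R)$ under some attack with budget $C$.

Taking $R=\sqrt{TC}$ gives a class with $R^*(T,C)\ge\sqrt{TC}/144$, whenever $C\le T/4$.

The *Lipschitz class* has arms $\{0,1/T,\dots,1\}^D$ and Bernoulli means that are 1-Lipschitz in the sup norm. Constants for this class may depend on $D$.

**Proposition 4.** Let $1\le C\le R$. On the Lipschitz class, every algorithm with unattacked regret at most $R$ has regret $\Omega(T(C/R)^{1/D})-R$ under some attack with budget $C$.

## 4 Algorithms with Known Attack Budget

A real adversary need not be stationary, and it announces nothing. Our learner therefore forecasts an environment $Q$ in each round and plays a certificate for it. The forecasts are chosen to pass a family of tests against every possible adversary.

### 4.1 Forecasts and Tests

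Fix a finite set $\mathcal Q$ of full-support environments such that every environment $P$ satisfies $P\le(1+1/T)Q$, entrywise, for some $Q\in\mathcal Q$. Such a set exists by compactness. Indeed, mixing $P$ with the uniform environment in the ratio $T:1$ gives a $Q$ for which the inequality is strict.

The algorithm works in epochs. During an epoch it holds an *incumbent* distribution $q$ on arms and a certificate $p_Q$ for each $Q\in\mathcal Q$. On forecast $Q$, it plays
$$\pi_Q=\tfrac13(p_Q+\delta_{b_Q}+q).$$
Write $\mathbb E_{Q,P}$ for expectation over $a\sim\pi_Q$ and $o\sim P_a$. A *test* is a positive function $f(Q,a,o)$ with $\mathbb E_{Q,Q}f\le1$ for all $Q\in\mathcal Q$. We use two families.

*Model tests.* Intersect each of the $N$ pieces with $\{M:v_M\ge\theta\}$, for $\theta\in\{0,1/T,\dots,1\}$. The resulting sets are compact and convex, because $v_M$ is linear on a piece. For each nonempty such set $\mathcal H$ and each $z\in\{1,\dots,T\}$, define
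$$
F_{\mathcal H,z}(Q)=\min_P\Big\{h_{\pi_Q}(P,Q)+\frac1z\min_{M'\in\mathcal H}d_{\pi_Q}(M',P)\Big\}.
$$
With $P^*$ a minimizer, the test is $f=\sqrt{P^*_a(o)/Q_a(o)}$. We set $f=1$ where $\pi_Q(a)=0$.

*Reward tests.* Let $Q\mapsto\nu_Q$ be one of the $T+3$ maps
$$
\nu_Q=\pi_Q,\qquad \nu_Q=q,\qquad \nu_Q=\mathbf 1\{v_Q\ge\theta\}\,\delta_{b_Q}\quad(\theta=0,1/T,\dots,1).\tag{3}
$$
For each map and each sign, the test is $f=\exp(\eta Y-\eta^2/2)$, where
$$Y=\pm\frac{\nu_Q(a)}{3\pi_Q(a)}\big(r(o)-\mu_Q(a)\big)\in[-1,1],\qquad\eta=\sqrt{L/T},$$
with $0/0=0$. Appendix B verifies that both families consist of tests. There are at most $4NT^2$ in total.

Given weights $w_f>0$, there is a distribution $\xi$ on $\mathcal Q$ such that
$$
\mathbb E_{Q\sim\xi}\,\mathbb E_{Q,P}\sum_fw_ff\le\Big(1+\frac1T\Big)\sum_fw_f\qquad\text{for every environment }P.\tag{4}
$$
For a fixed $P$, the point mass at a $Q$ with $P\le(1+1/T)Q$ works. The left side is affine in each of $\xi$ and $P$, so the minimax theorem gives one $\xi$ for all $P$.

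### 4.2 `FC`: Forecast and Certify

**Algorithm 2: `FC`.** The input is a profile $\phi$ that is certifiable at horizon $\lceil T/L\rceil$. Start with $t=s=1$ and an arbitrary $q$. Repeat the following epoch until round $T$.

1. For each $Q\in\mathcal Q$, let $p_Q$ be a distribution given by certifiability for $(Q,t,s)$. Call $Q$ *alarming* if $p_Q$ fails (V). Set all $w_f=1$.
2. In each of $m=312Lt$ rounds, choose $\xi$ as in (4), draw $Q_j\sim\xi$, and pull $I_j\sim\pi_{Q_j}$. Multiply each $w_f$ by $f(Q_j,I_j,\tilde O_j)$.
3. If at least $m/2$ of the forecasts were alarming, double $s$.
4. Otherwise, let $\theta$ be the largest multiple of $1/T$ such that at least $m/4$ rounds had $v_{Q_j}\ge\theta$. Replace $q$ by the average of $\delta_{b_{Q_j}}$ over those rounds, and double $t$.

An epoch with $t\ge2$ starts only after one of length $156Lt$ has been completed. Thus $t\le\lceil T/L\rceil$ always, and step 1 is well defined.

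**Theorem 5.** For every class and every known budget $C>0$,
$$
10^{-5}\,\Psi(T,C)-C-\sqrt T\ \le\ R^*(T,C)\ \le\ O(\log T)\Big(L\,\Psi\big(\lceil T/L\rceil,\lceil C/L\rceil\big)+\sqrt{LT}+C\Big),
$$
with a universal implied constant.

For integer $C\ge1$, it follows that $R^*+\sqrt T+C$ and $\Psi+\sqrt T+C$ agree within a factor $O(L\log T)$. This factor is $O(\log^2KT)$ for every closed convex class.

For large classes, the theorem gives more. Suppose $\Psi(t,c)\le\psi_0(t)+\psi_1(t,c)$, where $\psi_1$ is nondecreasing and homogeneous of degree one. Then for $C\ge L$, the term $\psi_1$ contributes only $O(\log T)\,\psi_1(T,C)$ to the regret.

## 5 Algorithms with Unknown Attack Budget

### 5.1 All Achievable Regret Bounds

`FC` never uses $C$. Its model tests cover all budgets, and it raises its spending cap only after seeing evidence that the profile permits it.

**Theorem 6.** Let $\phi$ be certifiable at horizon $\lceil T/L\rceil$. For every $M\in\mathcal M$, every $C>0$ and every adversary with budget $C$, `FC` has
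$$
\bar R_T\le O(\log T)\Big(L\,\phi(\lceil C/L\rceil)+\sqrt{LT}+C\Big),
$$
with a universal implied constant.

Together with Theorem 2, this characterizes the profiles with $\phi(C)\ge\sqrt T+C$. If $\phi$ is achievable, then $O(\phi)$ is certifiable. If $\phi$ is certifiable, then one algorithm has regret $O(L\log T)\,\phi(C)$ at all integer budgets $C\ge1$. Theorems 5 and 6 are proved in Appendix B.

### 5.2 Additive and Multiplicative Upper Bounds

Certificates can be mixed. We can therefore extract them from an algorithm with no robustness at all, mix them across time scales, and pass the result to `FC`. The proofs are in Appendix C.

**Theorem 7.** Let $\rho$ be the 0–1 metric. Suppose that $R^*(t,0)\le B\sqrt t$ for all $t\le T$, where $B\ge1$.

(i) *Attacks.* For each $\gamma\ge L$, an algorithm that does not know $C$ has regret
$$O(B\log^2T)\,\sqrt{T/\gamma}\,(\gamma+C).$$
If $C$ is known, the choice $\gamma=L+C$ gives $O(B\log^2T)\sqrt{T(L+C)}$.

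(ii) *Corruption.* If the class is Bernoulli with means in $[1/4,3/4]$, an algorithm that does not know $C$ has regret
$$O(B\log T)\,(\sqrt{LT}+C).$$

Proposition 3 shows that the dependence of (i) on $T$, $\gamma$ and $C$ is optimal up to logarithms, even among the classes covered by (ii). Part (i) applies to any episodic reinforcement learning class with $\sqrt T$ regret, when $C$ whole episodes may be rewritten. For unstructured arms and $C\ge1$, the choice $\gamma=L$ gives $\tilde O(C\sqrt{KT})$. The corresponding bound of Wang et al. is $\tilde O(KC\sqrt T)$.

**Corollary 8.** On the Lipschitz class, for each $R\ge T^{(D+1)/(D+2)}$, one algorithm has regret $\tilde O(R+T(C/R)^{1/D})$ under attacks of every budget $C$.

By Proposition 4, this is the entire trade-off up to logarithms. At the smallest $R$, it improves the unknown-budget bound $\tilde O(C^{1/(D+1)}T^{(D+1)/(D+2)})$ of Kang et al. (2023).

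**Conclusion Remark.** Under both adversaries, and with known or unknown budgets, robust regret is governed by the cost of disguising one stationary environment as another. Two limitations remain. `FC` is not computationally efficient in general. For large nonconvex classes, the rescaling by $L$ leaves a gap, as the estimation term does in the theory without adversaries.

## References

- L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 1983.
- I. Bogunovic, A. Losalka, A. Krause, J. Scarlett. Stochastic linear bandits robust to adversarial attacks. *AISTATS*, 2021.
- F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin, Y. Xu. Assouad, Fano, and Le Cam with interaction. *NeurIPS*, 2024.
- F. Chen, A. Rakhlin. Decision making in changing environments: robustness, query-based learning, and differential privacy. arXiv, 2025.
- Q. Di, Q. Gu. Nearly minimax optimal regret for adversarial linear bandits with strong corruptions. arXiv:2610.38243, 2026.
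- D. Foster, N. Golowich, Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. *COLT*, 2023.
- D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv, 2021.
- D. Foster, A. Rakhlin, A. Sekhari, K. Sridharan. On the complexity of adversarial decision making. *NeurIPS*, 2022.
- T. Graves, T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 1997.
- A. Gupta, T. Koren, K. Talwar. Better algorithms for stochastic bandits with adversarial corruptions. *COLT*, 2019.
- J. He, D. Zhou, T. Zhang, Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *NeurIPS*, 2022.
- K.-S. Jun, L. Li, Y. Ma, X. Zhu. Adversarial attacks on stochastic bandits. *NeurIPS*, 2018.
- Y. Kang, C.-J. Hsieh, T. Lee. Robust Lipschitz bandits to adversarial corruptions. arXiv:2305.18543, 2023.
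- S. Kim, J. Lee, S.-Y. Yun. A jointly efficient and near-optimal algorithm for heteroskedastic generalized linear bandits with adversarial corruptions. arXiv:2602.10971, 2026.
- L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.
- H. Liu, A. Tajdini, A. Wagenmaker, C.-Y. Wei. Corruption-robust linear bandits: minimax optimality and gap-dependent misspecification. *NeurIPS*, 2024.
- T. Lykouris, V. Mirrokni, R. Paes Leme. Stochastic bandits robust to adversarial corruptions. *STOC*, 2018.
- V. Vovk, G. Shafer. Good randomized sequential probability forecasting is always possible. *JRSS B*, 2005.
- X. Wang, J. Zuo, X. Liu, J. C. S. Lui, M. Hajiesmaili. Stochastic bandits robust to adversarial attacks. arXiv:2408.08859, 2024.
- C.-Y. Wei, C. Dann, J. Zimmert. A model selection approach for corruption robust reinforcement learning. *ALT*, 2022.
- C. Ye, W. Xiong, Q. Gu, T. Zhang. Corruption-robust algorithms with uncertainty weighting for nonlinear contextual bandits and Markov decision processes. *ICML*, 2023.

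## Appendix A. Proofs for the Lower Bounds

### Proof of Theorem 2

Fix an algorithm that achieves $\phi$, and fix $Q$, $t$ and $s$. Put $k=10^4$ and $b=b_Q$. If $t<k$, then $p=\delta_b$ satisfies (V) for the enlarged profile. Otherwise let $m=\lfloor t/k\rfloor$, so that $km\le t\le2km$.

**The certificate.** Run the algorithm for $m$ rounds on $Q$ with no adversary. Let $\tau$ be the largest $j\in\{0,\dots,m\}$ with $\sum_{i\le j}\Delta_Q(I_i)\le s/k$. Define
$$
n=\mathbb E_Q\sum_{i\le\tau}\delta_{I_i},\qquad p=\frac n{2m}+\Big(1-\frac{\mathbb E_Q\tau}{2m}\Big)\delta_b .
$$
Then $t\Delta_Q(p)\le ts/(2mk)\le s$ and $p(b)\ge1/2$.

Fix $M\in\mathcal M$. Let $c=c_{t,p}(M,Q)$, attained at $P$. Write $h_a=h(P_a,Q_a)$ and $d_a=d_{\delta_a}(M,P)$. In both models, $W(M_a,P_a)\le d_a$ and $\sum_ap(a)d_a=d_p(M,P)$. Since $n\le2mp$,
$$
\sum_an(a)h_a\le2/k,\qquad\sum_an(a)d_a\le2c/k.\tag{5}
$$

**Change of measure.** Put $\varepsilon=1/200$. Let $\sigma$ be the largest $j\le\tau$ such that $\sum_{i\le j}h_{I_i}\le\varepsilon$ and $\sum_{i\le j}d_{I_i}\le\varepsilon c$. By (5) and Markov's inequality, $\Pr_Q(\sigma<\tau)\le4/(k\varepsilon)=0.08$.

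The event $\{j\le\sigma\}$ is determined by $I_1,\dots,I_j$. Let $Z$ record the first $\sigma$ arms and observations, together with $I_{\sigma+1}$ if $\sigma<m$. Then $Z$ determines whether $\sigma=\tau<m$ and whether $\sigma=m$.

The Hellinger affinity between the laws of $Z$ under $P$ and $Q$ is at least $1-\varepsilon$. To see this, use backward induction to show that the rest of the record has affinity at least $1-x$ when the remaining allowance for $\sum h_{I_i}$ is $x$. If the next arm $a$ ends the record, the affinity is $1$. Otherwise $h_a\le x$, and the affinity is at least $(1-h_a)(1-x+h_a)\ge1-x$. The two laws are therefore within $\sqrt{2\varepsilon}=0.1$ in total variation.

Now let the true environment be $M$, and consider the following adversary with budget $c$.

- A corrupting adversary plays $P$ for $m$ rounds, at cost $mc/t\le c$.
- An attacker applies an optimal coupling of $M_a$ and $P_a$, and quits if a payment would exceed the budget. Without quitting, its expected payment up to round $\sigma$ is at most $\varepsilon c$. It therefore quits by then with probability at most $\varepsilon$.

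So the law of $Z$ in this real run is within $0.105$ of its law under $Q$. Moreover, (2), Cauchy–Schwarz and $p(b)\ge1/2$ give
$$
\sum_{i\le\sigma}|\mu_M(I_i)-\mu_Q(I_i)|\le c+\sqrt m,\qquad m\,|\mu_M(b)-\mu_Q(b)|\le c+\sqrt m.\tag{6}
$$

**Two cases.** Which case holds does not depend on $M$.

Suppose $\Pr_Q(\tau<m)\ge1/2$. In the real run, $\{\sigma=\tau<m\}$ has probability at least $0.5-0.08-0.105>1/4$. On this event $\sum_{i\le\sigma}\Delta_Q(I_i)>s/k-1$, so by (6) the regret is at least $s/k-1-2(c+\sqrt m)$. Regret is always nonnegative, and hence
$$s\le k\big(4\phi(c)+2c+3\sqrt T\big).$$
This gives (A) for the enlarged profile.

Otherwise, $\{\sigma=m\}$ has probability greater than $1/4$ in the real run. On this event, (6) shows that the regret is at least $m(v_M-v_Q)-c-\sqrt m$. Hence
$$t(v_M-v_Q)\le2k\big(4\phi(c)+c+\sqrt T\big),$$
which gives (V).

For the last claim, let $R>R^*(T,C)$. The profile equal to $R$ on $[0,C]$ and to $R+T$ beyond is achievable. Apply the first claim and Lemma 1(i), and let $R\downarrow R^*(T,C)$. ∎

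### Proof of Proposition 3

Let $n=\lceil8R/C\rceil\le9R/C$, and take arms $0,\dots,n$. In $M^0$, arm $0$ has mean $1/2$ and the others have mean $1/4$. In $M^i$, the mean of arm $i$ is raised to $1/2+1/(4n)$.

Without attacks, always pulling arm $0$ costs at most $t/(4n)$. If $t\ge n$, one can instead pull each arm $O(\log2t)$ times, identify the model with probability $1-1/t$, and commit. This costs $O(n\log2t)$. The better of the two costs $O(\sqrt{t\log2t})$.

Suppose an algorithm has regret at most $R$ on $M^0$. Then some arm $i\ge1$ has at most $4R/n\le C/2$ expected pulls there, so it is pulled at most $C$ times with probability at least $1/2$. In $M^i$, let the attacker replace the first $C$ observations of arm $i$ by fresh Bernoulli$(1/4)$ draws. The event keeps its probability, and on it the regret is at least $(T-C)/(4n)$. The expected regret is thus at least $T/(16n)\ge TC/(144R)$. ∎

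### Proof of Proposition 4

Let $\delta=c_D(C/R)^{1/D}$ for a small constant $c_D>0$. We may assume $\delta T\ge R$, since otherwise the claim is vacuous. There are then $n+1$ disjoint balls of radius $2\delta$, centered at arms $x_0,\dots,x_n$, with $n\ge32R/C$. Let $M^0$ have means $1/2+(\delta-\|x-x_0\|_\infty)_+$. Let $M^i$ add $(2\delta-\|x-x_i\|_\infty)_+$ to these.

In $M^0$, some ball $i\ge1$ has at most $R/(\delta n)$ expected pulls. With probability at least $3/4$, it has at most $J=\lfloor4R/(\delta n)\rfloor\le T/8$ pulls.

In $M^i$, disguise the first $J$ pulls of this ball as pulls from $M^0$. The expected cost is at most $2\delta J\le C/4$, so the budget suffices with probability at least $3/4$. With probability at least $1/2$, the learner therefore makes at least $7T/8$ pulls outside the ball. Each of them has gap at least $\delta$. ∎

## Appendix B. Proofs for the General Upper Bounds

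Define the *growth* of a test by $G_f(Q,P)=-\log\mathbb E_{Q,P}[1/f]$.

**Lemma 9.** Each model test is a test, and
$$G_f(Q,P)\ge F_{\mathcal H,z}(Q)-\frac2z\min_{M'\in\mathcal H}d_{\pi_Q}(M',P).$$
Each reward test is a test, and $G_f(Q,P)\ge\pm\frac\eta3(\mu_P-\mu_Q)(\nu_Q)-\eta^2$.

*Proof.* Let $g(P)=\min_{M'\in\mathcal H}d_{\pi_Q}(M',P)\in[0,1]$. This function is convex, because $d_{\pi_Q}$ is jointly convex and $\mathcal H$ is convex.

For each arm with $\pi_Q(a)>0$, the law $P^*_a$ has full support. Otherwise, moving $P^*$ a fraction $x$ toward $Q$ would lower $h_{\pi_Q}$ by order $\sqrt x$ and raise $g$ by at most $x$, contradicting optimality. Thus $f>0$, and $\mathbb E_{Q,Q}f=1-h_{\pi_Q}(P^*,Q)\le1$.

Take the one-sided derivative of the objective at $P^*$ in the direction $P-P^*$. By optimality and the convexity of $g$,
$$
0\le-\tfrac12\big(\mathbb E_{Q,P}[1/f]-\mathbb E_{Q,P^*}[1/f]\big)+\frac{g(P)-g(P^*)}z .
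$$
Since $\mathbb E_{Q,P^*}[1/f]=1-h_{\pi_Q}(P^*,Q)$, we obtain
$$\mathbb E_{Q,P}[1/f]\le1-F_{\mathcal H,z}(Q)+2g(P)/z.$$
Now use $-\log x\ge1-x$.

For reward tests, both claims follow from Hoeffding's lemma and $\mathbb E_{Q,P}Y=\pm\frac13(\mu_P-\mu_Q)(\nu_Q)$. ∎

**Lemma 10.** Condition on the history before an epoch. With probability at least $1-2T^{-2}$, every test satisfies $\sum_jG_f(Q_j,P_j)\le12L$ over every initial segment of the epoch.

*Proof.* Let $S\le4NT^2$ be the number of tests. The environment $P_j$ does not depend on the draw $Q_j$. By (4), the total weight after $i$ rounds, divided by $(1+1/T)^i$, is therefore a supermartingale. By Ville's inequality, all weights stay below $eST^2$ with probability at least $1-T^{-2}$.

For each $f$, the process $w_f^{-1}\exp(\sum_jG_f(Q_j,P_j))$ is a positive martingale that starts at $1$. With probability at least $1-T^{-2}$, all these processes stay below $ST^2$. On both events,
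$$\sum_jG_f(Q_j,P_j)\le1+2\log(ST^2)\le12L.\qquad∎$$

### Proof of Theorem 6

Write $\pi_j=\pi_{Q_j}$, $d_j=d_{\pi_j}(M,P_j)$ and $z=\lceil C/L\rceil$.

**Step 1: the good event.** If $s\ge t$, then (A) implies (V) and no forecast is alarming. So each of $s$ and $t$ doubles $O(\log T)$ times, and there are $O(\log T)$ epochs.

Let $\kappa_j$ be the payment in round $j$. By (1) and $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp(\sum_j(d_j/2-\kappa_j))$ is a supermartingale. With probability at least $1-T^{-2}$, therefore,
$$
\sum_{j\le T}d_j\le2C+4L.\tag{7}
$$
Assume that (7) holds and that Lemma 10 holds in every epoch. The complementary event contributes $O(1)$ to $\bar R_T=\mathbb E\sum_j\Delta_M(\pi_j)$.

**Step 2: forecast rewards are accurate.** For each map in (3), we have $|(\mu_M-\mu_{P_j})(\nu_{Q_j})|\le3d_j$. Lemmas 9 and 10 and (7) give, over every initial segment of an epoch,
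$$
\Big|\sum_j(\mu_M-\mu_{Q_j})(\nu_{Q_j})\Big|\le3\Big(\frac{12L}\eta+\eta T\Big)+6C+12L\le \mathcal E,\tag{8}
$$
where $\mathcal E=51\sqrt{LT}+6C$.

**Step 3: most forecasts are cheap disguises.** Some piece contains a model $M^0$ within $1/T$ of $M$. Let $\mathcal H$ be its intersection with $\{v\ge\lfloor Tv_{M^0}\rfloor/T\}$. Then $M^0\in\mathcal H$, and
$$
v_{M'}\ge v_M-2/T\qquad\text{for all }M'\in\mathcal H.\tag{9}
$$
By (7) and the triangle inequality,
$$\sum_j\min_{M'\in\mathcal H}d_{\pi_j}(M',P_j)\le2C+4L+1\le7Lz.$$
Lemmas 9 and 10 now give $\sum_jF_{\mathcal H,z}(Q_j)\le26L$ in each epoch.

Call round $j$ *plausible* if $F_{\mathcal H,z}(Q_j)\le1/(3t)$. In a completed epoch, fewer than $78Lt=m/4$ rounds are not plausible. Since $p_Q\le3\pi_Q$, we have $h_{p_Q}\le3h_{\pi_Q}$ and $d_{p_Q}\le3d_{\pi_Q}$. Each plausible round thus has a model $M'\in\mathcal H\subseteq\mathcal M$ with
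$$
c_{t,p_{Q_j}}(M',Q_j)\le z.\tag{10}
$$

**Step 4: the spending cap stays small.** If $s$ is doubled, some round is both alarming and plausible. Condition (A) and (10) then give $s\le\phi(z)$. Hence $s\le1+2\phi(z)$ at all times.

**Step 5: the incumbent is nearly optimal.** Suppose an epoch ends by doubling $t$. At least $m/4$ of its rounds are plausible and not alarming. In each of them, (V), (9) and (10) give
$$v_{Q_j}\ge v_M-2/T-\phi(z)/t.$$
The threshold in step 4 of `FC` therefore satisfies $\theta\ge v_M-3/T-\phi(z)/t$.

Apply (8) with $\nu_Q=\mathbf 1\{v_Q\ge\theta\}\delta_{b_Q}$. It shows that the new incumbent has $\mu_M(q)\ge\theta-4\mathcal E/m$. Every epoch that uses this incumbent has scheduled length $2m$, and
$$
2m\,\Delta_M(q)\le6+624L\,\phi(z)+8\mathcal E.\tag{11}
$$
Epochs that use the initial incumbent have length $312L$.

**Step 6: summing the regret.** For every forecast $Q$, we have $\mu_Q(\pi_Q)\ge\mu_Q(q)-s/t$. Apply (8) with $\nu_Q=\pi_Q$ and with $\nu_Q=q$. In an epoch of scheduled length $m$, complete or not, we get
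$$
\sum_j\Delta_M(\pi_j)\le m\,\Delta_M(q)+312Ls+2\mathcal E .
$$
By Step 4, (11) and $L\le\sqrt{LT}$, this is $O(L\phi(z)+\sqrt{LT}+C)$. Summing over the $O(\log T)$ epochs completes the proof. ∎

### Proof of Theorem 5

The lower bound is Theorem 2. For the upper bound, let $z=\lceil C/L\rceil$ and $R>\Psi(\lceil T/L\rceil,z)$. By Lemma 1(ii), the profile equal to $R$ on $[0,z]$ and to $R+T$ beyond is certifiable at horizon $\lceil T/L\rceil$. Apply Theorem 6 and let $R\downarrow\Psi(\lceil T/L\rceil,z)$. ∎

## Appendix C. Proofs for the Additive and Multiplicative Bounds

In this appendix, the case $C=0$ follows from the case $C=1$.

### Proof of Theorem 7

Put $A=3\cdot10^5B$ and $T'=\lceil T/L\rceil$. Theorem 2 gives $\Psi(u,0)<A\sqrt u$ for all $u\le T$. So for each $Q$ and $u\le T$ there is a distribution $p_u$ such that
$$
\Delta_Q(p_u)\le A/\sqrt u,\qquad\text{and}\qquad u\,h_{p_u}(M,Q)\le1\ \Longrightarrow\ v_M-v_Q\le A/\sqrt u.\tag{12}
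$$
If the premise in (12) holds for all powers of two $u\le u_0$, then $v_M-v_Q\le A\sqrt{2/u_0}$. This is trivially true when $u_0<1$.

Fix $Q$ and $t\le T'$. In each part we give $p_u$ a weight $\omega_u$ and put the remaining mass on $b_Q$. Call the mixture $p$. For $M\in\mathcal M$, let $c=c_{t,p}(M,Q)$, attained at $P$.

*Part (i).* We may assume $\gamma\le T$. Let $g=\gamma/L\ge1$, and take $\omega_u=\frac14\sqrt{ug/t}$ for the powers of two $u\le t/g$. These weights sum to less than $1$, and
$$t\Delta_Q(p)\le A(1+\log_2T)\sqrt{tg}.$$
For the 0–1 metric, $h\le \mathrm{TV}=W$. Hence $h_p(M,Q)\le2h_p(M,P)+2h_p(P,Q)\le2(c+g)/t$, and
$$u\,h_{p_u}(M,Q)\le8(c+g)\sqrt{u/(tg)}.$$
We can take $u_0=tg/(64(c+g)^2)\le t/g$, which gives $t(v_M-v_Q)\le12A\sqrt{t/g}\,(g+c)$. By Lemma 1(ii), the profile
$$\phi(c)=12A(1+\log_2T)\sqrt{T'/g}\,(g+c)$$
is certifiable at horizon $T'$. Theorem 6 gives the claim.

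*Part (ii).* Take $\omega_u=4u/t$ for the powers of two $u\le t/8$. These weights sum to at most $1$, and $t\Delta_Q(p)\le5A\sqrt t$. Also $u\,h_{p_u}(P,Q)\le1/4$.

In the corruption model, $|\mu_M(a)-\mu_P(a)|\le c/t$ for every arm. Since $\mu_M(a)\in[1/4,3/4]$,
$$h(M_a,P_a)\le\frac{(\mu_M(a)-\mu_P(a))^2}{2\mu_M(a)(1-\mu_M(a))}\le\frac{3c^2}{t^2}.$$
Thus $u\,h_{p_u}(M,Q)\le\frac12+6uc^2/t^2$, and we can take $u_0=\min\{t/8,\ t^2/(12c^2)\}$. This gives $t(v_M-v_Q)\le5A(\sqrt t+c)$. By Lemma 1(ii), the profile $\phi(c)=5A(\sqrt{T'}+c)$ is certifiable at horizon $T'$. Theorem 6 gives the claim. ∎

### Proof of Corollary 8

The class is compact and convex, so $L=O(\log T)$. Fix $Q$ and $t\le T$. For each $\delta=2^{-i}\in[2R/t,1]$, take a $\delta/2$-net $\mathcal N_\delta$ of the arms, of size $O(\delta^{-D})$. Give each $a\in\mathcal N_\delta$ the mass
$$\frac R{t\,|\mathcal N_\delta|\,(\Delta_Q(a)+\delta)}.$$
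These masses sum to at most $1$. Put the rest on $b_Q$ to obtain $p$. Then $t\Delta_Q(p)=O(R\log T)$.

Suppose $v_M-v_Q\ge4R/t$, and let $c=c_{t,p}(M,Q)$. Choose the scale with $\delta\le v_M-v_Q<2\delta$, and a net point $a$ within $\delta/2$ of $b_M$. Put $x=\Delta_Q(a)+\delta$ and $n=tp(a)\ge R/(x|\mathcal N_\delta|)$. By the Lipschitz property and (2),
$$x/2\le\mu_M(a)-\mu_Q(a)\le c/n+\sqrt{2/n}.$$
So either $R\le4c|\mathcal N_\delta|$ or $R\delta\le32|\mathcal N_\delta|$. It follows that $\delta=O((c/R)^{1/D}+R^{-1/(D+1)})$.

Since $TR^{-1/(D+1)}\le R$, every model satisfies $t(v_M-v_Q)=O(R+T(c/R)^{1/D})$. By Lemma 1(ii), a profile of order $R\log T+T(c/R)^{1/D}$ is certifiable at horizon $T$, and hence at horizon $\lceil T/L\rceil$. Theorem 6 completes the proof. ∎
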